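# The Trade-Off Between Factorizations and Solves for Deterministic Black-Box Composite Newton Methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tapia, Zhang, Saltzman and Weiser identified Mehrotra's predictor-corrector method as a composite Newton method, and left open how many simplified Newton steps should accompany each factorization. We answer a worst-case form of this question. The task is to move from a central point of a linear program in $n$ variables into the usual 2-norm neighborhood of the central point with half the barrier parameter. We admit every deterministic method that learns about the constraints only by solving Newton systems. The Jacobian may be factored at arbitrary positive points, and all other computation is free. We prove that with $f$ factorizations, and $n\ge 16^{2^f}$, the worst-case number of solves is

$$n^{2^f/(2^{f+1}-1)}$$

to within a factor $O(\log n)$. One, two and three factorizations thus call for about $n^{2/3}$, $n^{4/7}$ and $n^{8/15}$ solves. To use only $O(\sqrt n)$ solves, $\log_2\log_2 n+O(1)$ factorizations are necessary and sufficient.

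## 1 Introduction

Subsection 1.1 describes the composite Newton interior-point method, Subsection 1.2 embeds it in a much larger class of methods, and Subsection 1.3 poses our problem and summarizes the answer. Section 2 contains the main construction. It shows that, over an explicit range of distances from the target, no method in the class converges faster than quadratically in the number of factorizations, even with many solves for each one. In Section 3 we give a method that attains this rate, and we deduce the trade-off between factorizations and solves. Section 4 discusses the scope of these results.

### 1.1 The Composite Newton Interior-Point Method

We consider the problem of minimizing $c^Tx$ subject to $Ax=b$, $x\ge0$, where $x\in\mathbb R^n$ and $A$ has full row rank. For $z=(x,y,\lambda)$ let

$$F(z)=\begin{pmatrix}Ax-b\\ A^T\lambda+y-c\\ XYe\end{pmatrix},\qquad \hat e=\begin{pmatrix}0\\0\\e\end{pmatrix}, \tag{1.1}$$

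where $X=\mathrm{diag}(x)$, $Y=\mathrm{diag}(y)$ and $e$ is the vector of ones. A point is *strictly feasible* if $(x,y)>0$ and the first two blocks of $F$ vanish. It is the *$\mu$-center* if also $XYe=\mu e$. All norms are Euclidean.

An iteration of the level-$m$ composite Newton interior-point method factors $F'(z)$, solves

$$F'(z)\Delta z_i=-F\Big(z+\sum_{j<i}\Delta z_j\Big)+\mu_i\hat e,\qquad i=0,\dots,m, \tag{1.2}$$

and takes a damped step along $\sum_i\Delta z_i$. Without damping or centering, its local order at a nonsingular zero is $m+2$; see Ortega and Rheinboldt (1970).

Tapia, Zhang, Saltzman and Weiser (1990) showed that level one is the method of Mehrotra (1992). They obtained cubic convergence on nondegenerate problems by taking unit steps near the solution. They also raised the question of how $m$ should be chosen, and argued from the local rates that it should be small.

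High local orders were later obtained without nondegeneracy by Wright and Zhang (1996) and by Stoer, Wechs and Mizuno (1998). Gondzio (1996) chose the number of correctors from the relative cost of a factorization and a solve. Jarre and Wechs (1999) optimized over the span of the correctors. These results do not say how much one factorization can accomplish far from the target.

### 1.2 The Black-Box Composite Newton Method

Let $L$ be the null space of $A$. We suppress $\lambda$, which depends on the choice of a basis for the row space. If $(x^0,y^0)$ is strictly feasible, then the strictly feasible pairs are the positive pairs in $(x^0+L)\times(y^0+L^\perp)$.

Let $D=(XY^{-1})^{1/2}$. Solving $F'(z)\Delta z=(0,0,(XY)^{1/2}r)$ produces the unique pair $(u,v)=(\Delta x,\Delta y)$ with

$$u\in L,\qquad v\in L^\perp,\qquad D^{-1}u+Dv=r. \tag{1.3}$$

Each system in (1.2) reduces to one system (1.3), even at an infeasible point. Indeed, the corrected point has the form $(x^0+u,y^0+v)$, and the third block of (1.2) prescribes $Yu+Xv$.

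**Algorithm 1 (Black-Box Composite Newton Method)**

Given a strictly feasible $(x^0,y^0)$, perform the following operations in any order, and then output a pair $(x,y)$.

(1) *Factorization.* Choose a positive diagonal matrix $D$.

(2) *Solve.* Choose $r\in\mathbb R^n$ and any previously chosen $D$, and receive the solution of (1.3).

From now on a *method* is an instance of Algorithm 1 whose choices and output are deterministic functions of $(x^0,y^0)$ and the answers received. It has no other access to the data or to the factors, and its remaining computation is exact and free. Thus a method may vary the level, the barrier parameters and the steplengths, combine directions, and return to old factorizations. Its intermediate points need not be feasible or near the central path.

### 1.3 Halving the Barrier Parameter

We normalize so that $(x^0,y^0)$ is the 2-center and the target is the 1-center. Let $S(n,f)$ be the least $k$ for which some method, using at most $f$ factorizations and $k$ solves in total, always outputs a strictly feasible pair with

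$$\|XYe-e\|\le 1/2. \tag{1.4}$$

Short-step methods, such as that of Monteiro and Adler (1989), do this with $O(\sqrt n)$ factorizations and $O(\sqrt n)$ solves. At the other extreme, one factorization and $n$ solves determine $L$. We know of no published determination of the trade-off between these extremes.

Put

$$a_f=\frac{2^f}{2^{f+1}-1},\qquad \Phi(x,y)=\sum_{i=1}^n\big(\sqrt{x_iy_i}-1\big)^2 . \tag{1.5}$$

Condition (1.4) implies $\Phi\le1/4$, and it is implied by $\Phi\le1/25$. We prove in Theorem 3.2 that, for $f\ge1$ and $n\ge16^{2^f}$,

$$\frac{n^{a_f}}{384}-2\;\le\;S(n,f)\;\le\;C\,n^{a_f}\log n. \tag{1.6}$$

Here and below, $C$ and the constants in $O(\cdot)$ are absolute unless stated otherwise.

The exponent comes from a quadratic recursion. Let $2\sqrt n\le\kappa\le n^{a_f}$. Theorems 2.1 and 3.1 show that, with $f$ factorizations, order $\kappa$ solves are necessary and sufficient to bring $\Phi/\kappa^2$ down to the order of

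$$\big(n/\kappa^2\big)^{2^f}.$$

In this range each factorization squares the normalized distance to the target. The range ends when $\Phi$ reaches about $\kappa$, so there is no conflict with the local order $m+2$.

## 2 A Quadratic Limit on Composite Newton

**Theorem 2.1** *Let $f\ge1$ and $2\sqrt n\le\kappa\le n^{a_f}$. Consider a method that uses at most $f$ factorizations and at most $\kappa/384-2$ solves. There is a linear program in $n$ variables, with 2-center $(x^0,y^0)=(e,2e)$, on which the output either is not strictly feasible or satisfies*

$$\Phi(x,y)\ \ge\ \frac{\kappa^2}{32}\Big(\frac n{\kappa^2}\Big)^{2^f}. \tag{2.1}$$

**Proof.** We construct $L$ while answering the solves. Throughout, we keep a pair $(p,q)$ that looks feasible and nearly central to the method, although $(p-x^0)^T(q-y^0)>0$. At each factorization we spend part of this inner product to create large components of $p$ and $q$, in places where the new matrix is badly scaled for them. These components give us the freedom to answer all solves with that matrix.

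*Step 1: Parameters.* Let $\beta=n/\kappa^2\le1/4$ and $M=\lfloor\kappa/384\rfloor$. We may assume that $M\ge2$ and that the method makes at least one factorization. It makes at most $M-2$ solves, and we shall append one more. Define

$$g_0=\lfloor n/8\rfloor,\qquad g_j=g_0(2\beta)^{2^j-1}.$$

Since $n\ge\kappa\ge768$, we have $g_0\ge\beta\kappa^2/16$. The hypothesis $\kappa\le n^{a_f}$ is equivalent to $\kappa^2\beta^{2^f}\ge\kappa$. Using $g_{j-1}^2/g_j=g_0/(2\beta)$ and $2^{2^f-1}\ge2f$, we obtain

$$g_j\le \tfrac12g_{j-1},\qquad g_{j-1}^2\ge512M^2g_j,\qquad g_f\ge\tfrac f8\kappa^2\beta^{2^f}\ge48Mf. \tag{2.2}$$

Partition the coordinates into blocks $T_0,\dots,T_{f+1}$ with

$$|T_0|=6g_0,\qquad |T_j|=2\nu_j,\quad \nu_j=\lfloor g_{j-1}/3\rfloor\quad(1\le j\le f).$$

These sizes add up to at most $6g_0+\frac43g_0<n$, and $T_{f+1}$ takes the remaining coordinates. For $1\le j\le f$, (2.2) gives $g_{j-1}\ge96M$ and $\nu_j\ge32M$. After $j$ factorizations we call $T_0,\dots,T_j$ *active* and the other blocks *idle*.

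*Step 2: The invariants.* We record vectors spanning two orthogonal subspaces $U$ and $V$. Every answer will lie in $U\times V$, and hence will be correct for every $L$ with $U\subseteq L\subseteq V^\perp$. We also keep vectors $p,q\ge0$. After $j$ factorizations and $l$ solves, the following hold.

(a) Each recorded vector is supported on the active coordinates, or belongs to $V$ and is supported on a single idle block. At most $l$ recorded vectors are nonzero on a given idle block, and at most $2l$ on a given active block.

(b) $p-e\perp V$ and $q-2e\perp U$.

(c) $(p-e)^T(q-2e)=g_j$.

(d) On idle blocks $p=q=e$. All products $p_iq_i$ equal $1$, except for at most $12Mj$ that equal $0$.

Initially $U=V=\{0\}$. We take $(p_i,q_i)=(2/3,3/2)$ on $T_0$ and $(1,1)$ elsewhere. Each coordinate of $T_0$ contributes $1/6$ to (c), so the invariants hold.

*Step 3: Responding to a factorization.* Let $D_j$ be the $j$-th matrix, and write $\nu=\nu_j$. Multiplying $D_j$ by a positive scalar only rescales $u$ and $v$ in (1.3). We may therefore assume that $T_j$ splits into halves $T^-$ and $T^+$ of size $\nu$, with diagonal entries of $D_j$ at most $1$ on $T^-$ and at least $1$ on $T^+$.

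On each half, consider the vectors $\chi\in[0,1]^\nu$ for which $\chi-(5M/\nu)e$ is orthogonal to $e$ and to the restrictions of all recorded vectors. This is a nonempty polytope defined by at most $M$ equations. Choose a vertex. It has at most $M$ fractional components, and its components sum to $5M$. So at least $4M$ components equal $1$, and at most $6M$ are nonzero.

Let $B_j\subseteq T^-$ and $B_j'\subseteq T^+$ be the sets on which $\chi_i=1$. Redefine

$$p_i=\frac12+\frac{\nu}{10M}\chi_i\ \ \text{on }T^-,\qquad p_i=\frac{1-\chi_i}{1-5M/\nu}\ \ \text{on }T^+ . \tag{2.3}$$

On $T_j$ put $q_i=1/p_i$ where $\chi_i=0$, put $q_i=\sigma_j'/|B_j'|$ on $B_j'$, and put $q_i=0$ elsewhere. The number $\sigma_j'$ is chosen below.

On each half, $p-e$ is a multiple of $\chi-(5M/\nu)e$. Every vector of $U$ vanishes on $T_j$. Hence (b) is preserved. Properties (a) and (d) follow from the construction.

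The components of $p-e$ sum to zero on $T_j$. So the contribution of $T_j$ to (c) is

$$\sum_{i\in T_j}(p_i-1)q_i=\theta-\sigma_j',\qquad\text{where}\quad \theta=\sum_{\chi_i=0}(1-1/p_i)\ge-\nu .$$

We obtain (c) by choosing $\sigma_j'=\theta+g_{j-1}-g_j$, which is at least $g_{j-1}/6$. Also, $\sigma_j:=\sum_{i\in B_j}p_i\ge2\nu/5\ge g_{j-1}/8$. By (2.2),

$$\min(\sigma_j,\sigma_j')^2\ge8M^2g_j. \tag{2.4}$$

At this moment $p$ is constant on $B_j$ and $q$ is constant on $B_j'$, so

$$\|p_{B_j}\|^2\le\frac{\sigma_j^2}{4M},\qquad \|q_{B'_j}\|^2\le\frac{(\sigma_j')^2}{4M}. \tag{2.5}$$

Within $T_j$, later solves will change only $p_{B_j}$ and $q_{B_j'}$. They will preserve the sums $\sigma_j$ and $\sigma_j'$. Each will increase the squared norms in (2.5) by at most $2g_j$. In particular, $q=0$ on $B_j$ and $p=0$ on $B_j'$ from now on.

*Step 4: Answering a solve.* Suppose that $j$ matrices have been chosen, and that the method submits $r$ with $D=D_t$ for some $t\le j$. Write $g=g_j\le g_t$.

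For each idle block $T$, record in $V$ the vector that equals $D^{-1}r$ on $T$ and is zero elsewhere. This preserves $U\perp V$ and (b), and accounts for $r$ on the idle coordinates.

Let $V'$ be the span of the recorded vectors of $V$ that are supported on the active coordinates. Let $W$ be the orthogonal complement of $D^{-1}U\oplus DV'$ in the space of active coordinates. Write the active part of $r$ as

$$D^{-1}u_0+Dv_0+w,\qquad u_0\in U,\quad v_0\in V',\quad w\in W.$$

If $w=0$, we already have an answer in $U\times V$. Assume $w\ne0$. Let $P$ and $Q$ be the orthogonal projections of $D^{-1}(p-e)$ and $D(q-2e)$ onto $W$. By (b), (c) and (d), $P^TQ=g$.

Consider the vectors $d$ supported on $B_t$ such that $p+d\ge0$ and

$$D^{-1}d\in W,\qquad D^{-1}d\perp w,\ P,\qquad d\perp e,\ p. \tag{2.6}$$

By (a), these are at most $2(M-2)+4=2M$ homogeneous equations. The set is a polytope containing $0$. At a vertex, $(p+d)_{B_t}$ has at most $2M$ nonzero components, and they sum to $\sigma_t$. Using $d\perp p$, (2.4) and (2.5), we find that this vertex satisfies

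$$\|d\|^2=\|(p+d)_{B_t}\|^2-\|p_{B_t}\|^2\ge\frac{\sigma_t^2}{2M}-\frac{\sigma_t^2}{4M}-2g_t(M-2)\ge2g .$$

The entries of $D$ are at most $1$ on $B_t$, so $\|D^{-1}d\|\ge\|d\|$. Shrink $d$ until $\xi=D^{-1}d$ has $\|\xi\|^2=2g$. Then $\|d\|^2\le2g\le 2g_t$, as promised in Step 3.

The entries of $D$ are at least $1$ on $B_t'$. The same argument therefore gives $d'$ supported on $B_t'$ with $q+d'\ge0$, $d'\perp e,q$ and $\|d'\|^2\le2g$. Here $\xi'=Dd'$ lies in $W$, is orthogonal to $w$ and $Q$, and has $\|\xi'\|^2=2g$. Moreover,

$$\xi^TQ=-2e^Td=0,\qquad \xi'^TP=-e^Td'=0,\qquad \xi^T\xi'=0 .$$

Replace $(p,q)$ by $(p+d,q+d')$. The invariants are preserved, and the two projections become $P'=P+\xi$ and $Q'=Q+\xi'$.

For all real $\alpha$ and $\alpha'$,

$$\|\alpha P'+\alpha'Q'\|^2-\|\alpha P-\alpha'Q\|^2=2g(\alpha+\alpha')^2\ge0 .$$

Hence the linear functional $\alpha P'+\alpha'Q'\mapsto w^T(\alpha P-\alpha'Q)$ is represented by a vector in $\mathrm{span}(P',Q')$ of norm at most $\|w\|$. The space $W$ has dimension at least three, since it contains the nonzero orthogonal vectors $w,\xi,\xi'$. Adding a vector of $W$ orthogonal to $P'$ and $Q'$, we obtain $w'\in W$ with

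$$\|w'\|=\|w\|,\qquad P'^T(w-w')=0,\qquad Q'^T(w+w')=0. \tag{2.7}$$

Record $u=D(w+w')/2$ in $U$ and $v=D^{-1}(w-w')/2$ in $V$. Since $w,w'\in W$, (2.7) shows that $U\perp V$ and (b) still hold. Also $D^{-1}u+Dv=w$. We answer with $u_0+u$ and with the sum of $v_0+v$ and the vectors just recorded on the idle blocks.

*Step 5: The output.* When the method outputs $(x,y)$, we answer one more solve, with matrix $D_1$ and

$$r=D_1^{-1}(x-e)+D_1(y-2e).$$

Fewer than $(f+3)M$ vectors have been recorded, while $n\ge8g_0\ge768Mf$. So there is a proper nonzero subspace $L$ with $U\subseteq L\subseteq V^\perp$. Take $A$ with null space $L$, and put $b=Ae$ and $c=2e$. All our answers are correct for this linear program, so the method outputs $(x,y)$ on it.

Suppose $(x,y)$ is strictly feasible. By uniqueness in (1.3), the last answer was $(x-e,\,y-2e)$. Thus $x-e\in U$ and $y-2e\in V$. Properties (b) and (c), followed by the arithmetic-geometric mean inequality, give

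$$g_f\le(p-e)^T(q-2e)=(x-p)^T(y-q)\le\sum_i\big(\sqrt{x_iy_i}-\sqrt{p_iq_i}\big)^2 .$$

By (d), the triangle inequality and (2.2),

$$\sqrt{\Phi(x,y)}\ge\sqrt{g_f}-\sqrt{12Mf}\ge\tfrac12\sqrt{g_f}.$$

The bound on $g_f$ in (2.2) now gives (2.1). □

Earlier lower bounds for interior-point methods are of a different kind. Todd and Ye (1996) showed that a class of long-step algorithms can need order $n^{1/3}$ iterations to reduce the gap by a constant factor. Allamigeon, Benchimol, Gaubert and Joswig (2018) bounded from below the number of line segments needed to stay in a neighborhood of the central path. Such arguments restrict the directions or the trajectory, and Algorithm 1 restricts neither.

Building a linear operator in response to the queries is a classical idea; see Nemirovsky (1992), and Kornowski and Shamir (2024) for matrix games. Passing to a vertex to preserve a few linear equations is the device of Beck and Fiala (1981). The additional difficulty here is that the method may change the scaling after seeing the answers, and Step 3 is what deals with it.

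## 3 Attaining the Limit

We now show that pairs like $(p,q)$ are the only obstruction to progress, and that a method can eliminate them quickly. We use Huber's function

$$\psi(t)=\begin{cases}t^2/2,&|t|\le2,\\ 2|t|-2,&|t|>2,\end{cases}$$

and its Bregman distance $\delta(t,t')=\psi(t)-\psi(t')-\psi'(t')(t-t')\ge0$. We write $e_i$ for the $i$-th unit vector.

**Lemma 3.1** *A player submits vectors of $\mathbb R^n$ one at a time, and observes a compact convex set $Z$ that can only shrink. Suppose that at all times every point of $Z$ is at distance at least $1$ from the span of the submitted vectors. Suppose also that $\sum_{i\notin J}\psi(\zeta_i)\le E$ for all $\zeta$ in the initial set, where $E\ge 0$ and $J$ is a known index set. Then the player can make $Z$ empty with at most $|J|+16E$ submissions.*

**Proof.** The player uses the following procedure.

**Algorithm 2 (Choice of Right-Hand Sides)**

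Submit $e_i$ for $i\in J$, and set $H=J$ and $r=0$. While $Z\neq\emptyset$, do

(1) Choose $\zeta\in Z$ minimizing $\sum_{i\notin H}\delta(\zeta_i,r_i)$.

(2) For each $i\notin H$ with $|\zeta_i|>1$, submit $e_i$ and add $i$ to $H$.

(3) Set $r_i=\zeta_i$ for $i\notin H$ and $r_i=0$ for $i\in H$, and submit $r$.

Suppose that $N$ rounds have been performed, and let $\zeta^*$ be the point chosen in the last of them. It belonged to $Z$ at the start of every round. Consider the potential $\sum_{i\notin H}\delta(\zeta_i^*,r_i)$, which is nonnegative and initially at most $E$.

The optimality condition in (1) is $\sum_{i\notin H}(\psi'(\zeta_i)-\psi'(r_i))(\zeta_i^*-\zeta_i)\ge0$. Equivalently,

$$\sum_{i\notin H}\delta(\zeta_i^*,r_i)\ge\sum_{i\notin H}\delta(\zeta_i^*,\zeta_i)+\sum_{i\notin H}\delta(\zeta_i,r_i). \tag{3.1}$$

The span of the submitted vectors contains $r$ and every $e_i$ with $i\in H$, so $\sum_{i\notin H}(\zeta_i-r_i)^2\ge1$. Since $|r_i|\le1$, we have $\delta(\zeta_i,r_i)\ge\frac12\min\{1,(\zeta_i-r_i)^2\}$. The last sum in (3.1) is therefore at least $1/2$, and each round lowers the potential by at least $1/2$.

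An index added in (2) with $|\zeta_i^*|\le1/2$ removes a further term

$$\delta(\zeta_i^*,\zeta_i)\ge\int_{1/2}^1(1-t)\,dt=\tfrac18 .$$

So $N$ plus the number of such indices is at most $8E$. Every other added index has $\psi(\zeta_i^*)>1/8$, and there are at most $8E$ of these. □

The next result allows the factored matrix to differ from the Jacobian at the current point.

**Proposition 3.1** *Suppose that $D$ has been factored and that a strictly feasible $(\bar x,\bar y)$ with $\Phi(\bar x,\bar y)\le h$ is known. Put $s_i=\sqrt{\bar x_i\bar y_i}$ and $\rho_i=\sqrt{\bar x_i/\bar y_i}\,/D_{ii}$. Let $0<\gamma\le1$, $\eta>0$, $\Lambda\ge1$ and an index set $J$ satisfy*

(i) *$s_i>\gamma$ for all $i$;*

(ii) *$s_i\ge\gamma+\eta$ and $1/\Lambda\le\rho_i\le\Lambda$ for all $i\notin J$.*

*Then, for every $\varepsilon>0$, a strictly feasible pair with $\Phi<\varepsilon$ and all $\sqrt{x_iy_i}>\gamma$ can be found with at most*

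$$3+|J|+\frac{64h}{\eta}\Big(\frac{\Lambda^2}{\varepsilon}+\frac{\Lambda}{\sqrt\varepsilon}\Big) \tag{3.2}$$

*solves, all using $D$.*

**Proof.** The change of variables $(x,y)\mapsto(D^{-1}x,Dy)$ lets us assume $D=I$. Let $U$ and $V$ be the spans of the vectors $u$ and $v$ received so far. Then $U+V$ contains every right-hand side used. We begin with the three right-hand sides $\bar x$, $\bar y$ and $\bar r$, where $\bar r_i=(\rho_i+1/\rho_i)/2$.

For $p,q>0$ write $\omega_i=\sqrt{p_iq_i}$, and define the concave function

$$G(p,q)=n+\bar x^T\bar y-q^T\bar x-p^T\bar y+2\gamma\sum_i(\omega_i-1).$$

Let $K$ be the set of positive pairs satisfying

$$\omega\ge e,\qquad p-\bar x\perp V,\qquad q-\bar y\perp U,\qquad G(p,q)\ge\varepsilon. \tag{3.3}$$

This set is closed and convex, is known to the method, and shrinks as solves are made. We shall apply Lemma 3.1 to its image $Z$ under the map

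$$\zeta=\frac1{\sqrt\varepsilon}\Big(\frac{p+q}2-\bar r\Big).$$

We first check the distance condition. For $(p,q)\in K$,

$$(p-\bar x)^T(q-\bar y)=G(p,q)+\sum_i(\omega_i-1)(\omega_i+1-2\gamma)\ge\varepsilon .$$

Let $P$ and $Q$ be the projections of $p-\bar x$ and $q-\bar y$ onto $(U+V)^\perp$. By (3.3), the inner product above equals $P^TQ$. The projection of $\zeta$ is $(P+Q)/(2\sqrt\varepsilon)$. Its norm is at least $1$, because $\|P+Q\|^2\ge4P^TQ$.

We next bound the size of $Z$. Put $p_i'=p_i/\rho_i$ and $q_i'=q_i\rho_i$. Since $p_i'+q_i'\ge2\omega_i\ge2$,

$$
\begin{aligned}
h\ \ge\ \Phi(\bar x,\bar y)-G(p,q)&=\sum_i\big[s_i(p_i'+q_i'-2)-2\gamma(\omega_i-1)\big]\\
&\ge\sum_i(s_i-\gamma)(p_i'+q_i'-2).
\end{aligned} \tag{3.4}
$$

By (i), $K$ is compact. Let $\tau_i=\max(p_i',q_i')-1\ge0$. Since $p_i'q_i'\ge1$, both $|p_i'-1|$ and $|q_i'-1|$ are at most $\tau_i$, and

$$p_i'+q_i'-2\ge\frac{\tau_i^2}{1+\tau_i}\ge\tfrac12\min(\tau_i^2,\tau_i).$$

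By (ii) and (3.4), $\sum_{i\notin J}\min(\tau_i^2,\tau_i)\le2h/\eta$. Also $|\zeta_i|\le\Lambda\tau_i/\sqrt\varepsilon$ for $i\notin J$. As $\psi(t)\le\min(t^2/2,2|t|)$, it follows that

$$\sum_{i\notin J}\psi(\zeta_i)\le\frac h\eta\Big(\frac{\Lambda^2}\varepsilon+\frac{4\Lambda}{\sqrt\varepsilon}\Big).$$

Lemma 3.1 now makes $K$ empty within the budget (3.2).

Finally, minimize $\Phi$ over positive $x\in\bar x+U$ and $y\in\bar y+V$, subject to $\sqrt{x_iy_i}\ge\gamma$ for all $i$. On this set

$$\Phi(x,y)=n+\bar y^Tx+\bar x^Ty-\bar x^T\bar y-2\sum_i\sqrt{x_iy_i},$$

so the problem is convex. A bound on $\Phi$ bounds $x^Ty$, hence $\bar y^Tx+\bar x^Ty$, and hence $x$ and $y$. A minimizer $(x,y)$ therefore exists.

By (i), Slater's condition holds. Write the multipliers as $2(\omega_i-1)\ge0$, and put

$$p_i=\omega_i\sqrt{x_i/y_i},\qquad q_i=\omega_i\sqrt{y_i/x_i}.$$

Stationarity says that $p-\bar x\perp V$ and $q-\bar y\perp U$. These relations and complementary slackness give

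$$\Phi(x,y)=n+\bar x^T\bar y-q^T\bar x-p^T\bar y+2\sum_i(\omega_i-1)\sqrt{x_iy_i}=G(p,q).$$

Since $K$ is empty, this value is less than $\varepsilon$. A sufficiently small move toward $(\bar x,\bar y)$ makes all the constraints strict and keeps $\Phi<\varepsilon$. □

Using the proposition once for each factorization gives the counterpart of Theorem 2.1.

**Theorem 3.1** *Let $f\ge0$ and $\kappa\ge\sqrt n$. There is a method that, from the 2-center of any linear program in $n$ variables, uses at most $f$ factorizations and $O(\kappa)$ solves and outputs a strictly feasible pair with all $\sqrt{x_iy_i}>1/2$ and*

$$\Phi(x,y)\le\max\Big\{\kappa^2\Big(\frac n{\kappa^2}\Big)^{2^f},\ \frac1{25}\Big\}. \tag{3.5}$$

**Proof.** Put

$$\beta=n/\kappa^2,\qquad h_j=16^{-j}\kappa^2\beta^{2^j},\qquad \gamma_j=\tfrac12+2^{-j-1}.$$

At the 2-center, $\Phi\le n=h_0$ and $\sqrt{x_iy_i}>\gamma_0$.

For $j=1,\dots,f$ proceed as follows. If $\Phi\le1/25$, stop. Otherwise factor the Jacobian at the current point, and apply Proposition 3.1 with

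$$h=h_{j-1},\quad \varepsilon=\max(h_j,\tfrac1{25}),\quad\gamma=\gamma_j,\quad\eta=2^{-j-1},\quad\Lambda=1,\quad J=\emptyset .$$

The hypotheses hold by induction, and the final point satisfies (3.5).

We have $1/\varepsilon\le5/\sqrt\varepsilon$ and $h_{j-1}/\sqrt{h_j}=16\cdot4^{-j}\kappa$. So stage $j$ uses $3+O(2^{-j}\kappa)$ solves. This stage is performed only if $16^{j-1}<25n$, so there are $O(1+\log n)$ stages. The total is $O(\kappa)$. □

Once $\Phi$ is at most $\kappa$, the last factorization can finish the task. This gives the main result.

**Theorem 3.2** *Let $f\ge1$ and $n\ge16^{2^f}$. Then*

$$\frac{n^{a_f}}{384}-2\le S(n,f)\le C\,n^{a_f}\log n .$$

**Proof.** Let $\kappa=n^{a_f}$, so that $(n/\kappa^2)^{2^f}=1/\kappa$. Since $a_f-\frac12=1/(2^{f+2}-2)$, the assumption on $n$ gives $\kappa\ge2\sqrt n$.

For the lower bound we may assume $\kappa\ge768$. By Theorem 2.1, a method with at most $\kappa/384-2$ solves can be forced to output a pair that is not strictly feasible or has $\Phi\ge\kappa/32>1/4$. Such a method does not accomplish the task.

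For the upper bound, apply Theorem 3.1 with $f-1$ factorizations. This gives a strictly feasible $(\tilde x,\tilde y)$ with $\Phi\le\kappa^{3/2}$ and $\tilde s_i=\sqrt{\tilde x_i\tilde y_i}>1/2$. Make the last factorization at this point. From now on we use Proposition 3.1 with $\gamma=\eta=1/4$. A first application, with $\Lambda=1$, $J=\emptyset$ and $\varepsilon=\kappa$, gives $\Phi<\kappa$ after $O(\kappa)$ solves.

Now suppose that the current point $(\bar x,\bar y)$ has $\Phi\le h\le\kappa$ and all $s_i>1/4$. The relation $(\bar x-\tilde x)^T(\bar y-\tilde y)=0$ can be written

$$\sum_i s_i\tilde s_i\,(\rho_i+1/\rho_i-2)=\|s-\tilde s\|^2. \tag{3.6}$$

The right side is at most $2\kappa+2\kappa^{3/2}\le4\kappa^{3/2}$. Let $\Lambda=4\sqrt\kappa$. An index with $\rho_i\notin[1/\Lambda,\Lambda]$ contributes at least $\sqrt\kappa/4$ to the left side, so there are at most $16\kappa$ such indices. At most $4\kappa$ indices have $s_i<1/2$.

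Let $J$ be the union of these two index sets, and take $\varepsilon=h/2$. The bound (3.2) is then $O(\kappa+\Lambda^2+\Lambda\sqrt h)=O(\kappa)$. After $\lceil\log_2(25\kappa)\rceil$ such applications we have $\Phi\le1/25$, and (1.4) holds. □

**Corollary 3.1** *If $f\ge\log_2\log_2(50n)$, then $S(n,f)=O(\sqrt n)$. Conversely, for each fixed $\Gamma>0$, the bound $S(n,f)\le\Gamma\sqrt n$ requires $f\ge\log_2\log_2n-O_\Gamma(1)$.*

**Proof.** The first statement is Theorem 3.1 with $\kappa=\sqrt{2n}$. For the second, either $n<16^{2^f}$, or Theorem 3.2 gives $n^{1/(2^{f+2}-2)}\le384(\Gamma+2)$. Each alternative implies the stated bound. □

Several ideas in this section have precedents. Treating a few badly scaled coordinates individually goes back to the rank-one updates of Karmarkar (1984). Nesterov and Nemirovsky (1991) used approximate Newton matrices to precondition inner iterations. Karmarkar, O'Carroll and Sidford (2026) charge each query either to progress in a Bregman distance or to learning part of the matrix, and Lemma 3.1 is in that spirit. The exponents $a_f$ also occur in a different problem with few rounds of adaptation, the batched bandits of Perchet, Rigollet, Chassang and Snowberg (2016).

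## 4 Concluding Remarks

Near a nonsingular solution, each simplified Newton step adds one to the order of convergence. Farther out, the worst case for deterministic black-box methods is different. In the range of Theorem 2.1, the number of solves determines the constant in a quadratic recursion, and the number of factorizations determines how often the recursion is applied.

This bears on the choice of level. Fix $f\ge2$, and suppose that a factorization costs as much as $n^a$ solves, where $a_f<a<a_{f-1}$. By Theorem 3.2, for large $n$ the total cost $f'n^a+S(n,f')$ is minimized at $f'=f$. By this measure the best method uses a fixed number of factorizations, and its average level grows like a power of $n$.

We have counted only factorizations and solves. The methods of Section 3 also solve auxiliary convex programs, and we make no claim about their running time in practice. The lower bound uses determinism and the 2-norm target (1.4). We leave open whether the same hierarchy holds for randomized methods, and whether the logarithm in Theorem 3.2 can be removed.

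## References

[1] X. ALLAMIGEON, P. BENCHIMOL, S. GAUBERT, and M. JOSWIG. Log-barrier interior point methods are not strongly polynomial. *SIAM J. Applied Algebra and Geometry*, 2:140–178, 2018.

[2] J. BECK and T. FIALA. "Integer-making" theorems. *Discrete Applied Mathematics*, 3:1–8, 1981.

[3] J. GONDZIO. Multiple centrality corrections in a primal-dual method for linear programming. *Computational Optimization and Applications*, 6:137–156, 1996.

[4] F. JARRE and M. WECHS. Extending Mehrotra's corrector for linear programs. *Advanced Modeling and Optimization*, 1:38–60, 1999.

[5] I. KARMARKAR, L. O'CARROLL, and A. SIDFORD. Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347, 2026.

[6] N. KARMARKAR. A new polynomial-time algorithm for linear programming. *Combinatorica*, 4:373–395, 1984.

[7] G. KORNOWSKI and O. SHAMIR. The oracle complexity of simplex-based matrix games. arXiv:2412.06990, 2024.

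[8] S. MEHROTRA. On the implementation of a primal-dual interior point method. *SIAM J. Optimization*, 2:575–601, 1992.

[9] R.D.C. MONTEIRO and I. ADLER. Interior path following primal-dual algorithms. Part I: Linear programming. *Mathematical Programming*, 44:27–41, 1989.

[10] A.S. NEMIROVSKY. Information-based complexity of linear operator equations. *J. Complexity*, 8:153–175, 1992.

[11] Y. NESTEROV and A. NEMIROVSKY. Acceleration and parallelization of the path-following interior point method for a linearly constrained convex quadratic problem. *SIAM J. Optimization*, 1:548–564, 1991.

[12] J.M. ORTEGA and W.C. RHEINBOLDT. *Iterative Solution of Nonlinear Equations in Several Variables.* Academic Press, New York, 1970.

[13] V. PERCHET, P. RIGOLLET, S. CHASSANG, and E. SNOWBERG. Batched bandit problems. *Annals of Statistics*, 44:660–681, 2016.

[14] J. STOER, M. WECHS, and S. MIZUNO. High order infeasible-interior-point methods for solving sufficient linear complementarity problems. *Mathematics of Operations Research*, 23:832–862, 1998.

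[15] R. TAPIA, Y. ZHANG, M. SALTZMAN, and A. WEISER. The predictor-corrector interior-point method as a composite Newton method. Technical Report CRPC-TR90183, Rice University, 1990. Revised August 1991.

[16] M.J. TODD and Y. YE. A lower bound on the number of iterations of long-step primal-dual linear programming algorithms. *Annals of Operations Research*, 62:233–252, 1996.

[17] S.J. WRIGHT and Y. ZHANG. A superquadratic infeasible-interior-point method for linear complementarity problems. *Mathematical Programming*, 73:269–289, 1996.
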